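\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\low}{\mathrm{low}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{Representer theorems of optimal size\\ for penalized kernel sum-of-squares}
\author{Claude}
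\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymmetric conformal prediction bands can be learned as a pair of kernel sums-of-squares, coupled by a penalty that favors symmetry. The representer theorem of Allain, Da Veiga and Staber expresses the solution with $n\times n$ matrices, where $n$ is the sample size. We prove a quantitative version in which the size no longer depends on $n$. For every bounded kernel, some $O(m)$ training points give an optimality gap $O(w_m^2/m)$, where $w_m$ is the Kolmogorov width of the feature vectors, and all coverage constraints still hold exactly. The bands themselves can be represented to the same uniform accuracy with $O(m)$ centres. The case $m=n$ is the original theorem. The training points are found by solving small problems only and sampling according to their Lagrange multipliers. A lower bound shows, kernel by kernel, that the gap is optimal up to constant factors in the error and in $m$, and that any low-rank approximation which ignores the responses loses the factor $1/m$. For the Mat\'ern kernel of smoothness $\nu$ in dimension $d$, the number of training points needed for a gap $\epsilon$ is thus of exact order $\epsilon^{-d/(d+2\nu)}$. The bounds are uniform in the intensity of the operator penalty. For the training set penalty the gap involves the total weight $n\lambda_{\pen}$, and we show that this cannot be avoided.
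\end{abstract}

\section{Introduction}
\label{sec:intro}

Conformal prediction (CP) turns any score function into prediction intervals with finite-sample marginal coverage \citep{papadopoulos2002}. How useful the intervals are depends on the score, which should follow both the local scale and the skewness of the noise. One way to obtain such a score is to learn two non-negative functions, one for each side of a point predictor.

Kernel sums-of-squares (kSoS), introduced by \citet{marteau2020}, make this a convex problem. They were applied to prediction bands by \citet{liang2022} and \citet{allain2025}. Recently, \citet{allain2026} coupled the two sides with a symmetry penalty, acting either on the operators or on the training set. Their main result (Theorem 3.3 there) is a representer theorem: the penalized problem has a unique solution, described by two positive semi-definite (PSD) matrices of order $n$.

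This order is the bottleneck of the method. An evaluation of the dual objective costs $O(n^3)$ operations, and the dual for the operator penalty has $O(n^2)$ unknowns. \citet{allain2026} report good results with low-rank kernel approximations, and leave the effect of such approximations on the bands as an open question. Two features make the question delicate. The problem has $2n$ hard constraints, so that a single observation can determine the solution. Moreover, the operator penalty is not smooth and its intensity is arbitrary. In this paper we determine how large a representation has to be.

\paragraph{Contributions.}
Section \ref{sec:background} recalls the learning problem and earlier work on small kernel models. In Section \ref{sec:main}, we first prove a representer theorem with $O(m)$ centres and error $O(w_m^2/m)$, for both penalties. Second, we give an a posteriori error bound for reduced problems, and a sampling rule which attains the rate without solving the full problem. Third, we prove a matching lower bound for each kernel, and separate the two penalties by an example. Section \ref{sec:examples} works out the Mat\'ern and Gaussian kernels and transfers the bounds to calibrated intervals. This answers the question of \citet{allain2026} for all approximations obtained by projection, including the Nystr\"om method.

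\section{Conformal prediction and kernel sum-of-squares}
\label{sec:background}

\paragraph{Split conformal prediction.}
A predictor $\widehat y$ and two functions $f_\low,f_\up\geq 0$ are fitted on training data $(X_i,Y_i)_{i\leq n}$ in $\cX\times\R$. They define the score
\[
\max\bigl(\widehat y(X)-f_\low(X)-Y,\;Y-\widehat y(X)-f_\up(X)\bigr).
\]
Given $n_c\geq 1/\alpha$ calibration points, let $\widehat q$ be the $\lceil(1-\alpha)(n_c+1)\rceil$-th smallest of their scores. Under exchangeability, the interval
\begin{equation}
\label{eq:interval}
\bigl[\widehat y(x)-f_\low(x)-\widehat q,\;\widehat y(x)+f_\up(x)+\widehat q\,\bigr]
\end{equation}
has marginal coverage at least $1-\alpha$ \citep{romano2019}.

\paragraph{Learning the bands.}
For $s\in\{\low,\up\}$, let $\cH_s$ be a reproducing kernel Hilbert space on $\cX$ with bounded kernel $k_s$ and feature map $\phi_s(x)=k_s(x,\cdot)$. We normalize $k_s(x,x)\leq1$, which only rescales the hyperparameters. A PSD operator $A_s$ on $\cH_s$ defines $f_{A_s}(x)=\langle\phi_s(x),A_s\phi_s(x)\rangle$. Write $r_{\up,i}=-r_{\low,i}=Y_i-\widehat y(X_i)$. \citet{allain2026} minimize, over PSD pairs $A=(A_\low,A_\up)$,
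\begin{equation}
\label{eq:problem}
J(A)=\frac bn\sum_{s,i}f_{A_s}(X_i)+\sum_s\Omega_s(A_s)+\cP(A)
\qquad\text{s.t.}\quad f_{A_s}(X_i)\geq r_{s,i}\ \text{ for all }s,i.
\end{equation}
Here $\Omega_s(A_s)=\lambda_{s1}\|A_s\|_\star+\lambda_{s2}\|A_s\|_F^2$ combines the nuclear and Frobenius norms, with $b,\lambda_{s1}\geq0$ and $\lambda_{s2}>0$. The term $\cP$ is the \emph{operator penalty} or the \emph{training set penalty}, respectively
\[
\lambda_{\pen1}\|A_\low-A_\up\|_\star+\lambda_{\pen2}\|A_\low-A_\up\|_F^2
\qquad\text{or}\qquad
\lambda_\pen\sum_i\bigl(f_{A_\low}(X_i)-f_{A_\up}(X_i)\bigr)^2,
\]
with non-negative weights. The first requires $k_\low=k_\up$. We denote the solution by $A^\star$ and the set of training inputs by $\hX$.

\paragraph{Reducing the size of a kernel model.}
The Nystr\"om method \citep{williams2001} restricts a model to the span of a few feature vectors. Its statistical analysis is well developed for averaged losses \citep{bach2013,rudi2015,dellavecchia2020}, but does not cover Problem \eqref{eq:problem}. For kSoS models, the closest result is the compression theorem of \citet{rudi2021}, who project a given Gaussian model onto a polylogarithmic number of random centres. Their bound holds for any PSD matrix and is of first order in the projection error of the features. It does not address optimality or the constraints.

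A second line of work chooses centres greedily to approximate a known target. The basic recursion is due to \citet{devore1996}. \citet{siegel2022} and \citet{li2023} showed that compactness of the dictionary improves its rate. For kernel interpolation, \citet{wenzel2023} and \citet{santin2023} proved that target-dependent centres gain a factor $m^{-1/2}$ in the uniform norm. Targets generated by a measure are approximated faster still, a phenomenon known as superconvergence \citep{schaback2018} and studied for greedy rules in \citet{gkq2026}. Finally, \citet{neumayer2026a} and \citet{neumayer2026b} compare the best target-independent centres with Kolmogorov widths. We use ideas from all these works. In our setting, however, the target is the unknown solution of a constrained and non-smooth semi-definite program.

\section{Sparse representer theorems for penalized kernel SoS}
\label{sec:main}

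Let $V=(V_\low,V_\up)$ be finite-dimensional subspaces of $\cH_\low$ and $\cH_\up$, taken equal when the kernels coincide. We write $P_s$ for the orthogonal projection onto $V_s$, and set $Q_s=I-P_s$ and $PAP=(P_sA_sP_s)_s$. A pair $A$ is \emph{supported on $V$} if $A=PAP$. The \emph{reduced problem} is Problem \eqref{eq:problem} restricted to such pairs, with all $2n$ constraints kept. Its solution is $A^V$, and
\[
\Gap(V)=J(A^V)-J(A^\star),
\]
with the value $+\infty$ if the reduced problem is infeasible.

A finite set $Z\subseteq\cX$ of \emph{centres} stands for the subspaces $V_s=\mathrm{span}\,\phi_s(Z)$. The PSD pairs supported on $Z$ give exactly the functions
\begin{equation}
\label{eq:representer}
f_s(x)=\sum_{z,z'\in Z}[\mathbf B_s]_{zz'}\,k_s(z,x)\,k_s(z',x),\qquad \mathbf B_s\succeq0 .
\end{equation}
We use the norm $\|A\|^2=\sum_s\|A_s\|_F^2$. It controls the bands everywhere, since $|f_{A_s}(x)-f_{B_s}(x)|\leq\|A-B\|$.

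\begin{assumption}
\label{ass:slater}
The residuals satisfy $|r_{s,i}|\leq R$, with $R>0$. There are $\psi_s\in\cH_s$, equal if the kernels coincide, such that $\|\psi_s\|\leq E$ and $\psi_\low(X_i)=\psi_\up(X_i)\geq1$ for all $i$.
\end{assumption}

The assumption holds for some $R$ and $E$ whenever the kernel matrices are invertible, as they are taken to be in \citet{allain2026}. The constant $E$ does not depend on the data if both spaces contain a common function bounded below by $1$. This is the case for Mat\'ern and Gaussian kernels on bounded sets.

Let $\lambda=\min_s\lambda_{s2}$. Put $\tau=0$ for the operator penalty and $\tau=n\lambda_\pen$ for the training set penalty, and define
\begin{gather*}
J_0=\sum_s\bigl((b+\lambda_{s1})RE^2+\lambda_{s2}R^2E^4\bigr),\qquad
J_1=64\bigl(J_0+\tau R^2E^4\,\mathbf 1_{k_\low\neq k_\up}\bigr),\\
\Lambda=2b+J_1/R+4\sqrt{\tau J_1}.
\end{gather*}
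Apart from $E$, the kernels enter only through the Kolmogorov widths. For $T\subseteq\cX$, let
\[
w_m(T)=\max_s\ \inf_{\dim W\leq m}\ \sup_{x\in T}\ \dist(\phi_s(x),W)\leq 1,
\qquad
\varepsilon_m(T)=\frac{32\,w_m(T)^2}{\lambda\,m},
\]
where $W$ ranges over subspaces of $\cH_s$.

\begin{theorem}[Sparse representer theorems with penalty]
\label{thm:main}
Under Assumption \ref{ass:slater}, the following hold for either penalty and every integer $m\geq1$.
\begin{enumerate}
\item[(i)] There is a set $Z\subseteq\hX$ of at most $6m+8E^2$ points such that the reduced problem is feasible and
\[
\lambda\|A^Z-A^\star\|^2\leq\Gap(Z)\leq\Lambda^2\,\varepsilon_m(\hX).
\]
\item[(ii)] If $\hX\subseteq T\subseteq\cX$, there is a set $Z\subseteq T$ of at most $6m$ points such that the pair $B=PA^\star P$, which is of the form \eqref{eq:representer}, satisfies
\[
\max_s\ \sup_{x\in T}\ |f_{B_s}(x)-f_{A^\star_s}(x)|\leq\min\Bigl(\Lambda\,\varepsilon_m(T),\ \sqrt{J_0\,\varepsilon_m(T)}\Bigr).
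\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:upper}. Since $w_n(\hX)=0$, the choice $m=n$ in (i) gives back the theorem of \citet{allain2026}. For the operator penalty, the constants depend neither on $n$ nor on $(\lambda_{\pen1},\lambda_{\pen2})$. For the training set penalty, $n$ enters only through $\tau$, and the second bound in (ii) is free of $\tau$ as well. No distributional or spacing condition is imposed on the inputs.

\subsection{Selection of the centres}
\label{sec:selection}

A small representation saves training time only if it can be found without knowing $A^\star$. Call $V$ \emph{admissible} if each $V_s$ contains a function of norm at most $E$ which is at least $1/2$ on $\hX$. Let
\[
\eta(V)=\max_{s,i}\|Q_s\phi_s(X_i)\|.
\]
If $\eta(V)\leq1/(2E)$, the functions $P_s\psi_s$ show that $V$ is admissible. For admissible $V$, the constraints of the reduced problem have Lagrange multipliers $\Gamma_{s,i}\geq0$. With $\bar s$ the side opposite to $s$, define
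\begin{equation}
\label{eq:gamma}
\gamma_{s,i}=\Gamma_{s,i}-\frac bn-\frac{2\tau}{n}\bigl(f_{A^V_s}(X_i)-f_{A^V_{\bar s}}(X_i)\bigr),
\qquad
S(V)=\sum_{s,i}|\gamma_{s,i}|\,\|Q_s\phi_s(X_i)\|.
\end{equation}
These quantities are available once the reduced problem is solved.

\begin{proposition}[A posteriori error bound]
\label{prop:certificate}
Under Assumption \ref{ass:slater}, every admissible $V$ satisfies
\[
\lambda\|A^V-A^\star\|^2\leq\Gap(V)\leq S(V)^2/\lambda\leq\Lambda^2\eta(V)^2/\lambda .
\]
\end{proposition}

The terms of $S$ indicate where centres are missing. Starting from an admissible set $Z_0$, we repeat the following step.
\begin{quote}
Solve the reduced problem on $Z_t$. Draw $(s,i)$ with probability $|\gamma_{s,i}|\,\|Q_s\phi_s(X_i)\|/S(Z_t)$ and set $Z_{t+1}=Z_t\cup\{X_i\}$. If $S(Z_t)=0$, set $Z_{t+1}=Z_t$.
\end{quote}
This resembles adaptive column sampling \citep{deshpande2006}, but the weights are supplied by the optimization problem.

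\begin{proposition}[Sampling from the multipliers]
\label{prop:sampling}
Under Assumption \ref{ass:slater}, for every $m\geq1$,
\[
\EE\,\Gap(Z_{2m})\leq\frac{4\Lambda^2\,\eta(Z_0)^2}{\lambda\,m}.
\]
\end{proposition}

Both propositions are proved in Appendix \ref{app:upper}. Thus $2m$ additional centres divide the a priori bound of Proposition \ref{prop:certificate} by $m/4$. Step $t$ involves matrices of order at most $|Z_t|$ and $O(n|Z_t|)$ kernel values. The representation in Theorem \ref{thm:main}(ii) can also be obtained from a reduced solution, see Remark \ref{rem:twostage}.

\subsection{Lower bounds}
\label{sec:lower}

We now take a single kernel and equal regularizers, $\lambda_{s1}=\lambda_1$ and $\lambda_{s2}=\lambda$. We assume that some $\psi\in\cH$ satisfies $\|\psi\|\leq E$ and $\psi\geq1$ on $\cX$. The kernel is otherwise arbitrary, and so are $b$, the type of penalty and its intensity.

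\begin{theorem}[Optimality for each kernel]
\label{thm:lower}
Let $R>0$, $m\geq1$ and $N=\lceil2E^2\rceil m$.
\begin{enumerate}
\item[(i)] There is a dataset with residuals bounded by $R$ such that every $Z\subseteq\hX$ with $|Z|\leq m$ satisfies
\[
\Gap(Z)\geq\delta_m:=\frac{\lambda R^2}{48}\,\frac{w_{8N}(\cX)^2}{N}.
\]
Moreover, every PSD operator $B_s$ supported on $Z$ with $\Omega_s(B_s)\leq\Omega_s(A_s^\star)$, and in particular $P_sA_s^\star P_s$, satisfies
\[
\max_i|f_{B_s}(X_i)-f_{A^\star_s}(X_i)|\geq\frac{\delta_m}{2E^2(\lambda_1+2\lambda R)}.
\]
\item[(ii)] There are training inputs with the following property. For every subspace $V$ of dimension at most $m$, chosen from the inputs alone and possibly at random, some residuals bounded by $R$ give
\[
\EE\,\Gap(V)\geq\lambda R^2\,w_{2m}(\cX)^2/6 .
\]
\end{enumerate}
\end{theorem}

See Appendix \ref{app:lower} for the proof. For bounded $\tau$, and up to constant factors in the error and in $m$, the worst-case gap with the best $m$ training points is therefore $w_m(\cX)^2/m$. When the widths tend to zero, Proposition \ref{prop:certificate} and part (ii) show in the same sense that the best response-independent approximation has gap $w_m(\cX)^2$. Using the responses gains exactly a factor of order $m$.

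\paragraph{Difference between the two penalties.}
The dependence of Theorem \ref{thm:main}(i) on $\tau$ is a property of the training set penalty itself.

\begin{proposition}[Training set penalty]
\label{prop:training}
Let $k(x,x')=(1+\langle x,x'\rangle)/3$ on $\{x\in\ell^2:\|x\|^2\leq2\}$. Fix $b\geq0$ and $\lambda_1,\lambda,\lambda_\pen>0$. There are $R,c>0$ and datasets of arbitrarily large size $n$, with residuals bounded by $R$, such that $\Gap(Z)\geq c$ for all $Z\subseteq\hX$ with $|Z|\leq n/10$.
\end{proposition}

The proof is in Appendix \ref{app:training}. On the same datasets, the operator penalty needs only $O(1/\epsilon)$ training points for a gap $\epsilon$, whatever its intensity. The penalty with the larger dual in \citet{allain2026} is thus the one that always admits a small reduced problem.

\section{Examples}
\label{sec:examples}

\subsection{Classical kernels}

\begin{corollary}[Number of centres]
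\label{cor:rates}
Fix $R$, $E$, $b$, the regularizers and an upper bound on $\tau$. As $\epsilon\to0$, the following numbers of centres suffice for a gap at most $\epsilon$, and also for a representation of the bands with error at most $\epsilon$ on $\cX$:
\begin{enumerate}
\item[(i)] $O(1/\epsilon)$ for any bounded kernel on any set;
\item[(ii)] $O(\epsilon^{-d/(d+2\nu)})$ for the Mat\'ern kernel of smoothness $\nu$ on $[0,1]^d$;
\item[(iii)] $O\bigl((\log(1/\epsilon)/\log\log(1/\epsilon))^d\bigr)$ for the Gaussian kernel on $[0,1]^d$.
\end{enumerate}
Without a bound on $\tau$, the statement on the bands holds with $\epsilon^2$ in place of $\epsilon$ in these counts. In case (ii) and in the setting of Section \ref{sec:lower}, a gap $\epsilon$ requires $\Theta(\epsilon^{-d/(d+2\nu)})$ training points in the worst case, and a response-independent subspace requires dimension $\Theta(\epsilon^{-d/(2\nu)})$.
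\end{corollary}

For the Mat\'ern $5/2$ kernel used by \citet{allain2026} and $d=10$, these two sizes are $\epsilon^{-2/3}$ and $\epsilon^{-2}$. For the bands, a first-order compression bound gives the rate $m^{-\nu/d}$, and greedy interpolation of a general element of $\cH$ gives $m^{-1/2-\nu/d}$ \citep{santin2023}. Theorem \ref{thm:main} gives $m^{-1-2\nu/d}$.

The form \eqref{eq:representer} has about $m^2/2$ coefficients, so one might hope to improve this exponent by moving the centres off the data and ignoring the regularizer. The next result rules this out.

\begin{proposition}[Free centres]
\label{prop:free}
In the setting of Section \ref{sec:lower}, take the Mat\'ern kernel with $\nu\in\{1/2,3/2,\dots\}$ on $\cX=[0,1]^d$, and fix $R,a,\delta>0$. There is $c>0$ such that, for all large $m$, some dataset with residuals bounded by $R$ satisfies
\[
\sup_{x\in\cX}|f(x)-f_{A^\star_\up}(x)|\geq c\,m^{-1-2\nu/d-\delta}
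\]
for every $f$ of the form \eqref{eq:representer} with at most $m$ centres in $\R^d$ and $\sup_{\R^d}f\leq m^a$.
\end{proposition}

Both statements are proved in Appendix \ref{app:kernels}.

\subsection{Low-rank approximation and calibrated bands}

Replacing the kernel matrix $\mathbf K$ by a Nystr\"om approximation or a truncated eigendecomposition $\widetilde{\mathbf K}$ amounts to solving a reduced problem, with $\eta(V)^2=\max_i(\mathbf K-\widetilde{\mathbf K})_{ii}$. If $V$ is admissible, Proposition \ref{prop:certificate} shows that the bands move by at most $S(V)/\lambda\leq\Lambda\eta(V)/\lambda$, uniformly on $\cX$.

Calibration at most doubles such errors. Indeed, if both bands change by at most $\epsilon$ on $\cX$, then so does every calibration score, and hence so does the order statistic $\widehat q$. Each endpoint of \eqref{eq:interval} then moves by at most $2\epsilon$. Marginal coverage is unaffected, because none of our constructions uses the calibration data.

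\section{Conclusion}

The size of the representer theorem for penalized kSoS bands is governed by the target accuracy through $w_m^2/m$, rather than by the sample size. This rate is optimal for each kernel, and a sampling rule based on the multipliers of small problems attains it.

Some limitations remain. The constants depend polynomially on the largest residual, which grows with $n$ under unbounded noise. The fast uniform rate is proved for the compressed pair, which may violate the constraints by the same small amount. For the exactly feasible reduced solution we obtain only its square root. Random features are not projections and are not covered. Finally, we have not evaluated the sampling rule numerically.

\section*{Impact statement}
This work is a mathematical study of an existing method for uncertainty quantification, and we see no specific societal risk in it.

\appendix
\bigskip
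\noindent The appendix contains the proofs, in the following order.
\begin{itemize}
\item \ref{app:multipliers} and \ref{app:separated}: multipliers of reduced problems, and initial centres.
\item \ref{app:upper}: upper bounds (Theorem \ref{thm:main}, Propositions \ref{prop:certificate} and \ref{prop:sampling}).
\item \ref{app:lower} and \ref{app:training}: lower bounds (Theorem \ref{thm:lower}, Proposition \ref{prop:training}).
\item \ref{app:kernels}: classical kernels (Corollary \ref{cor:rates}, Proposition \ref{prop:free}).
\end{itemize}

\section{Proofs}

We split the objective as $J=L+\Psi$. The function $L$ collects the width term and the training set penalty, if present. It is a convex differentiable function of the values $f_{A_s}(X_i)$. The function $\Psi$ collects the regularizers and the operator penalty, if present, so that $\Psi-\lambda\|\cdot\|^2$ is convex. We only consider pairs with $\Psi<\infty$. For weights $\gamma_{s,i}$, we write $\gamma(B)=\sum_{s,i}\gamma_{s,i}f_{B_s}(X_i)$, which is linear in $B$.

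For every $V$ and every PSD pair $B$,
\begin{align}
\Psi(B)&\geq\Psi(PBP)+\lambda\|B-PBP\|^2,\label{eq:compress}\\
|f_{B_s}(x)-f_{P_sB_sP_s}(x)|&\leq2\|B_sQ_s\phi_s(x)\|.\label{eq:value}
\end{align}
For \eqref{eq:compress}, note that compression does not increase nuclear or Frobenius norms, and is an orthogonal projection for the Frobenius inner product. With the operator penalty $P_\low=P_\up$, so the difference $B_\low-B_\up$ is compressed too. For \eqref{eq:value}, the difference equals $\langle\phi_s(x)+P_s\phi_s(x),B_sQ_s\phi_s(x)\rangle$.

\subsection{Multipliers of reduced problems}
\label{app:multipliers}

\begin{lemma}
\label{lem:multipliers}
Let $V$ be admissible. The reduced problem has a unique solution and admits Lagrange multipliers. The weights \eqref{eq:gamma} satisfy $\sum_{s,i}|\gamma_{s,i}|\leq\Lambda$. For every PSD pair $B$, not necessarily supported on $V$,
\begin{equation}
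\label{eq:subgradient}
\Psi(B)\geq\Psi(A^V)+\gamma(PBP-A^V)+\lambda\|B-A^V\|^2 .
\end{equation}
If $B$ also satisfies the constraints of Problem \eqref{eq:problem}, then
\begin{equation}
\label{eq:comparison}
J(B)\geq J(A^V)-\gamma(B-PBP)+\lambda\|B-A^V\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi_s'\in V_s$ be given by admissibility, with the same function on both sides if the kernels coincide. Put $\bar B_s=8R\,\psi'_s\otimes\psi'_s$. Then $2R\leq f_{\bar B_s}(X_i)\leq8RE^2$, so every constraint holds with slack at least $R$. The penalty of $\bar B$ is zero if the kernels coincide and at most $64\tau R^2E^4$ otherwise. Hence $J(\bar B)\leq J_1$.

The reduced problem is finite-dimensional, strongly convex and satisfies Slater's condition. It therefore has a unique solution $A^V$, and there are $\Gamma_{s,i}\geq0$, zero on inactive constraints, such that $A^V$ minimizes
\begin{equation}
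\label{eq:lagrangian}
J(B)-\sum_{s,i}\Gamma_{s,i}\bigl(f_{B_s}(X_i)-r_{s,i}\bigr)
\end{equation}
over PSD pairs supported on $V$. Taking $B=\bar B$ gives $0\leq J(A^V)\leq J_1-R\sum_{s,i}\Gamma_{s,i}$. Let $\Delta_i=f_{A^V_\up}(X_i)-f_{A^V_\low}(X_i)$. Since $\frac\tau n\sum_i\Delta_i^2\leq J(A^V)\leq J_1$, the Cauchy--Schwarz inequality yields
\[
\sum_{s,i}|\gamma_{s,i}|\leq\frac{J_1}R+2b+\frac{4\tau}n\sum_i|\Delta_i|\leq\frac{J_1}R+2b+4\sqrt{\tau J_1}=\Lambda .
\]

The function \eqref{eq:lagrangian} is the sum of $\Psi$ and a differentiable function whose derivative at $A^V$ is $-\gamma$. So $\gamma$ is a subgradient at $A^V$ of the restriction of $\Psi$ to PSD pairs supported on $V$. By strong convexity,
\[
\Psi(PBP)\geq\Psi(A^V)+\gamma(PBP-A^V)+\lambda\|PBP-A^V\|^2 .
\]
Combining this with \eqref{eq:compress} and Pythagoras' theorem gives \eqref{eq:subgradient}.

Finally, the derivative of $L$ at $A^V$ is $\Gamma-\gamma$. If $B$ is feasible, then $\Gamma(B-A^V)\geq0$ by complementary slackness. Convexity gives $L(B)\geq L(A^V)-\gamma(B-A^V)$, and adding \eqref{eq:subgradient} proves \eqref{eq:comparison}.
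\end{proof}

The set $\hX$ is admissible, since $\eta(\hX)=0$. Denote its weights by $\gamma^\star$. Compression onto $\hX$ does not change the values $f_{B_s}(X_i)$. Hence \eqref{eq:comparison} shows that $A^{\hX}$ is the unique solution $A^\star$ of Problem \eqref{eq:problem}, and the lemma gives
\begin{align}
J(B)&\geq J(A^\star)+\lambda\|B-A^\star\|^2&&\text{for all feasible }B,\label{eq:growth}\\
\Psi(B)&\geq\Psi(A^\star)+\gamma^\star(B-A^\star)+\lambda\|B-A^\star\|^2&&\text{for all PSD }B.\label{eq:substar}
\end{align}
The pair $(R\,\psi_s\otimes\psi_s)_s$ is feasible and has zero penalty, so
\begin{equation}
\label{eq:norm}
\lambda\|A^\star\|^2\leq J(A^\star)\leq J_0 .
\end{equation}

\subsection{Separated sets and initial centres}
\label{app:separated}

In this subsection we consider a single kernel. For $\theta>0$, call a finite set $Z$ \emph{$\theta$-separated} if each $\phi(z)$, $z\in Z$, is at squared distance at least $\theta$ from the span of the others. Equivalently, the kernel matrix $\mathbf K_Z$ is invertible and the diagonal entries of $\mathbf K_Z^{-1}$ are at most $1/\theta$. Subsets inherit this property.

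Part (b) below is a variant of the comparison obtained by \citet{neumayer2026b} from determinant-maximizing designs, and we claim no novelty for it. We give a proof because the same argument yields part (c).

\begin{lemma}
\label{lem:separated}
Let $T\subseteq\cX$.
\begin{enumerate}
\item[(a)] If $Z$ is $\theta$-separated, $|Z|=M>m$ and $\dim W\leq m$, then
\[
\frac1M\sum_{z\in Z}\dist(\phi(z),W)^2\geq(1-m/M)^2\,\theta .
\]
\item[(b)] Some $Z\subseteq T$ with $|Z|\leq2m$ satisfies $\dist(\phi(x),\mathrm{span}\,\phi(Z))^2\leq8w_m(T)^2$ for all $x\in T$.
\item[(c)] If $w_M(T)>0$, then $T$ contains a $\frac13w_M(T)^2$-separated set of $M$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the Eckart--Young theorem, the sum of squared distances is at least the sum of the $M-m$ smallest eigenvalues of $\mathbf K_Z$. By Cauchy--Schwarz, this is at least $(M-m)^2/\Tr\mathbf K_Z^{-1}\geq(M-m)^2\theta/M$.

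We next prove a claim. If the $\theta$-separated subsets of $T$ have at most $M_0$ points, then one of them, $Z$, satisfies $\dist(\phi(x),\mathrm{span}\,\phi(Z))^2\leq2\theta$ on $T$. Start with $Z=\emptyset$ and track $D(Z)=\theta^{-|Z|}\det\mathbf K_Z$, with $D(\emptyset)=1$. If some $x\in T$ violates the conclusion, add it. This more than doubles $D$. Then remove, one at a time, points at squared distance less than $\theta$ from the span of the others. Each removal increases $D$, and we end with a $\theta$-separated set. On such sets $D\leq\max(1,\theta^{-M_0})$, because $\det\mathbf K_Z\leq1$. So the procedure stops after finitely many rounds, which proves the claim.

(b) If $w_m(T)>0$, take $\theta=4w_m(T)^2$. By (a), no $\theta$-separated subset of $T$ has more than $2m$ points, and the claim applies. If $w_m(T)=0$, then (a) excludes $m+1$ linearly independent features, and we choose a basis among them.

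(c) Otherwise the claim, with $\theta=w_M(T)^2/3$, would give $w_M(T)^2\leq2\theta$, a contradiction.
\end{proof}

\subsection{Upper bounds}
\label{app:upper}

The proofs use the potential
\[
\Phi(V)=\sum_s\|A_s^\star Q_s\|_F^2 .
\]
If $B$ is supported on $V$, then $B_sQ_s=0$, and therefore
\begin{equation}
\label{eq:potential}
\Phi(V)\leq\|A^\star-B\|^2 .
\end{equation}
Suppose that $Q_s\phi_s(x)\neq0$, where $Q_s$ is associated with $Z$. Adding $x$ to $Z$ replaces $Q_s$ by $Q_s-q\otimes q$, with $q=Q_s\phi_s(x)/\|Q_s\phi_s(x)\|$, and does not increase the other term of $\Phi$. Hence
\begin{equation}
\label{eq:decrease}
\Phi(Z)-\Phi(Z\cup\{x\})\geq\frac{\|A_s^\star Q_s\phi_s(x)\|^2}{\|Q_s\phi_s(x)\|^2}.
\end{equation}

The next lemma combines the recursion of \citet{devore1996} with a summation over the second half of the iterations, as in \citet{wenzel2023}.

\begin{lemma}
\label{lem:sequence}
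Let $a_0\geq\dots\geq a_{2m}\geq0$ and $c\geq0$. Suppose that $a_t\leq x_t$ and $x_t^2\leq c(a_t-a_{t+1})$ for $t<2m$. Then
\[
\min_{t<2m}x_t\leq\min\Bigl(\frac cm,\sqrt{\frac{c\,a_0}{2m}}\Bigr).
\]
\end{lemma}

\begin{proof}
We may assume $c>0$. Summing over all $t$ gives the second bound. If $a_m>0$, then for $t<m$ we have $1/a_{t+1}-1/a_t\geq a_t/(c\,a_{t+1})\geq1/c$. So in all cases $a_m\leq c/m$. It follows that $\sum_{t=m}^{2m-1}x_t^2\leq c\,a_m\leq c^2/m$, which gives the first bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:certificate}]
The first inequality is \eqref{eq:growth}. Taking $B=A^\star$ in \eqref{eq:comparison} and using \eqref{eq:value} gives
\begin{equation}
\label{eq:key}
\Gap(V)+\lambda\|A^\star-A^V\|^2\leq2\sum_{s,i}|\gamma_{s,i}|\,\|A_s^\star Q_s\phi_s(X_i)\| .
\end{equation}
Put $h=\|A^\star-A^V\|$. By \eqref{eq:potential}, $\|A_s^\star Q_s\phi_s(X_i)\|\leq h\|Q_s\phi_s(X_i)\|$. Thus $\Gap(V)\leq2hS(V)-\lambda h^2\leq S(V)^2/\lambda$. Finally, $S(V)\leq\Lambda\eta(V)$ by Lemma \ref{lem:multipliers}.
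\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sampling}]
Write $\eta=\eta(Z_0)$. Each $Z_t$ contains $Z_0$, so it is admissible and $S(Z_t)\leq\Lambda\eta$. Condition on the past up to step $t$, and suppose that $S(Z_t)>0$. By \eqref{eq:decrease}, Jensen's inequality and \eqref{eq:key}, the conditional expectation of $\Phi(Z_t)-\Phi(Z_{t+1})$ is at least
\[
\Biggl(\sum_{s,i}\frac{|\gamma_{s,i}|\,\|Q_s\phi_s(X_i)\|}{S(Z_t)}\cdot\frac{\|A_s^\star Q_s\phi_s(X_i)\|}{\|Q_s\phi_s(X_i)\|}\Biggr)^2\geq\frac{\Gap(Z_t)^2}{4S(Z_t)^2},
\]
where terms with $Q_s\phi_s(X_i)=0$ are omitted. If $S(Z_t)=0$, then $\Gap(Z_t)=0$.

Set $a_t=\EE\,\Phi(Z_t)$ and $x_t=\EE\,\Gap(Z_t)/\lambda$. A second use of Jensen's inequality gives $x_t^2\leq c(a_t-a_{t+1})$ with $c=4\Lambda^2\eta^2/\lambda^2$. By \eqref{eq:potential} and \eqref{eq:growth}, $a_t\leq x_t$. The gap does not increase with $t$, so Lemma \ref{lem:sequence} gives $\EE\,\Gap(Z_{2m})\leq\lambda c/m$.
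\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Lemma \ref{lem:separated}(b), applied to each kernel, gives at most $4m$ training points with $\eta^2\leq8w_m(\hX)^2$. We enlarge this set to an admissible one. For each side in turn, as long as $|\langle\psi_s,Q_s\phi_s(X_i)\rangle|>1/2$ for some $i$, add $X_i$. This lowers $\|Q_s\psi_s\|^2$ by more than $1/4$, so it happens at most $4E^2$ times per side. Afterwards $P_s\psi_s\geq1/2$ on $\hX$, and this function stays in the span when more points are added. Call the resulting set $Z_0$. Proposition \ref{prop:sampling} gives $\EE\,\Gap(Z_{2m})\leq\Lambda^2\varepsilon_m(\hX)$, with $|Z_{2m}|\leq6m+8E^2$. Some realization satisfies the same bound, and \eqref{eq:growth} gives the remaining inequality.

(ii) Lemma \ref{lem:separated}(b) gives $Z_0\subseteq T$ with at most $4m$ points such that $\|Q_s\phi_s(x)\|^2\leq\eta^2:=8w_m(T)^2$ for all $s$ and $x\in T$. Given $Z_t$ and its projections, put
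\[
y_t=\max_s\ \sup_{x\in T}\|A_s^\star Q_s\phi_s(x)\| .
\]
Choose $(s,x)$ at which this norm is at least $y_t/\sqrt2$, and set $Z_{t+1}=Z_t\cup\{x\}$. By \eqref{eq:decrease},
\[
y_t^2\leq2\eta^2\bigl(\Phi(Z_t)-\Phi(Z_{t+1})\bigr).
\]

Optimality of $A^\star$ bounds the potential by the first power of $y_t$. Add \eqref{eq:substar} with $B=PA^\star P$ to \eqref{eq:compress} with $B=A^\star$. The values of $\Psi$ cancel, and with them the operator penalty. Using \eqref{eq:potential}, \eqref{eq:value} and $\hX\subseteq T$, we obtain
\[
2\lambda\,\Phi(Z_t)\leq2\lambda\|A^\star-PA^\star P\|^2\leq\gamma^\star(A^\star-PA^\star P)\leq2\Lambda y_t .
\]
Apply Lemma \ref{lem:sequence} with $a_t=\Phi(Z_t)$, $x_t=\Lambda y_t/\lambda$ and $c=2\eta^2\Lambda^2/\lambda^2$. By \eqref{eq:norm}, $a_0\leq J_0/\lambda$. So for some $t<2m$,
\[
2y_t\leq\min\Bigl(\frac{4\Lambda\eta^2}{\lambda m},\sqrt{\frac{4J_0\eta^2}{\lambda m}}\Bigr)=\min\Bigl(\Lambda\,\varepsilon_m(T),\sqrt{J_0\,\varepsilon_m(T)}\Bigr).
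\]
By \eqref{eq:value}, the set $Z=Z_t$ has the required property.
\end{proof}

\begin{remark}
\label{rem:twostage}
The construction in (ii) can be run on any PSD pair $A'$ with $\|A'-A^\star\|\leq\epsilon$, such as a reduced solution. Define $y'_t$ from $A'$, so that $|y_t'-y_t|\leq\epsilon$, and select $(s,x)$ attaining $y_t'$ up to $\epsilon$. This choice attains $y_t$ up to $3\epsilon$, so it is allowed in the proof whenever $y_t\geq11\epsilon$. If $\delta$ denotes the bound in (ii), it follows that $\min_{t<2m}y_t'\leq\max(\delta/2,11\epsilon)+\epsilon$. At the minimizing step, \eqref{eq:value} shows that the bands of $PA'P$ are within $\delta+25\epsilon$ of those of $A^\star$ on $T$.
\end{remark}

\subsection{Lower bounds for each kernel}
\label{app:lower}

From now on we work in the setting of Section \ref{sec:lower} and write $\Omega=\Omega_s$. Let $M$ be a self-adjoint operator of finite rank, and let $A=[M-\lambda_1I]_+/(2\lambda)$, where $[\cdot]_+$ is the positive part. Then, for every PSD operator $B$,
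\begin{equation}
\label{eq:shrink}
\Omega(B)\geq\Omega(A)+\Tr\bigl(M(B-A)\bigr)+\lambda\|B-A\|_F^2 .
\end{equation}
Indeed, $D=\lambda_1I+2\lambda A-M$ is PSD with $DA=0$, and the two sides differ by $\Tr(DB)\geq0$.

\begin{lemma}[Prescribed solutions]
\label{lem:prescribed}
Let $\Sigma=\sum_{j=1}^N\pi_j\,\phi(z_j)\otimes\phi(z_j)$ with $\pi_j\geq0$ have top eigenvalue $\sigma>0$, with unit eigenvector $u$. Put
\[
\beta=(\lambda_1+2\lambda R)/\sigma,\qquad A=[\beta\Sigma-\lambda_1I]_+/(2\lambda).
\]
Consider the dataset in which each $z_j$ appears twice, with residuals $f_A(z_j)$ and $-f_A(z_j)$. These residuals are bounded by $R$, and $A^\star=(A,A)$. For every subspace $V$ and every operator $B$ supported on $V$,
\[
\|B-A\|_F\geq R\|Qu\|\qquad\text{and}\qquad\Gap(V)\geq2\lambda R^2\|Qu\|^2 .
\]
\end{lemma}

\begin{proof}
The top eigenvalue of $A$ is $R$, with $Au=Ru$, so $0\leq f_A\leq R$. The pair $(A,A)$ is feasible and has zero penalty. Any feasible pair satisfies $f_{B_s}(z_j)\geq f_A(z_j)$ for all $s$ and $j$. Its width term is therefore no smaller than that of $(A,A)$, and \eqref{eq:shrink} with $M=\beta\Sigma$ gives $\Omega(B_s)\geq\Omega(A)$. Hence $(A,A)$ is optimal. If $B$ is supported on $V$, then $Q(A-B)u=R\,Qu$. The bound on the gap follows from \eqref{eq:growth}.
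\end{proof}

Consider uniform weights $\pi_j=1/N$ with $N\geq2E^2m$. Testing $\Sigma$ on $\psi$ and taking its trace give $E^{-2}\leq\sigma\leq1$. Moreover $\sum_ju(z_j)^2=N\sigma\geq2m$ and $|u|\leq1$. Consequently,
\begin{equation}
\label{eq:spread}
u=\frac1{N\sigma}\sum_ju(z_j)\phi(z_j),
\qquad
\sum_{j\notin I}u(z_j)^2\geq\frac{N\sigma}2\quad\text{whenever }|I|\leq m .
\end{equation}

We also need restricted invertibility, in the following case of Theorem 2 of \citet{spielman2012}, obtained with the standard basis and $\epsilon=1/2$. \emph{An orthogonal projection matrix $\Pi$ of order $M$ and rank $r$ has a principal submatrix of order $\lfloor r/4\rfloor$ whose smallest eigenvalue is at least $r/(4M)$.}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that the widths in the statement are positive.

(i) Let $\theta=w_{8N}(\cX)^2/3$. Lemma \ref{lem:separated}(c) gives $8N$ points whose kernel matrix satisfies $\Tr\mathbf K^{-1}\leq8N/\theta$. At least $4N$ of its eigenvalues are then at least $\theta/2$, so $\mathbf K\succeq\frac\theta2\Pi$ for an orthogonal projection $\Pi$ of rank $4N$. Restricted invertibility selects points $z_1,\dots,z_N$ whose kernel matrix has smallest eigenvalue at least $\theta/16$.

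Apply Lemma \ref{lem:prescribed} to these points with uniform weights. Let $Z=\{z_j:j\in I\}$ with $|I|\leq m$. In the basis $(\phi(z_j))_j$, the vectors $u$ and $Qu$ have the same coefficients outside $I$. By \eqref{eq:spread},
\[
\|Qu\|^2\geq\frac\theta{16}\sum_{j\notin I}\frac{u(z_j)^2}{N^2\sigma^2}\geq\frac{\theta}{32N}=\frac{\delta_m}{2\lambda R^2}.
\]
Hence $\Gap(Z)\geq\delta_m$. If $B_s$ is supported on $Z$ and $\Omega(B_s)\leq\Omega(A)$, then \eqref{eq:shrink} gives
\[
\delta_m/2\leq\lambda\|B_s-A\|_F^2\leq\beta\max_j|f_{B_s}(z_j)-f_A(z_j)| .
\]
We conclude with $\beta\leq E^2(\lambda_1+2\lambda R)$.

(ii) Let $\theta=w_{2m}(\cX)^2/3$. As inputs, take a $\theta$-separated set of $2m$ points $z_j$, each listed twice. By Lemma \ref{lem:separated}(a), the average of $\|Q\phi(z_j)\|^2$ over $j$ is at least $\theta/4$ for every realization of $V$. So $\EE\|Q\phi(z_j)\|^2\geq\theta/4$ for some fixed $j$. Apply Lemma \ref{lem:prescribed} with all the weight on this point. Then $u=\phi(z_j)/\|\phi(z_j)\|$ and $\|\phi(z_j)\|\leq1$, whence $\EE\,\Gap(V)\geq\lambda R^2\theta/2$.
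\end{proof}

\subsection{Training set penalty}
\label{app:training}

\begin{proof}[Proof of Proposition \ref{prop:training}]
Multiplying the kernel by $3$ only changes the positive constants $\lambda_1$ and $\lambda$. We may thus use $\phi(x)=e_0+x$, where $e_0$ is a unit vector orthogonal to $\ell^2$. Let $N\geq6$, let $y_0,e_1,\dots,e_N$ be orthonormal in $\ell^2$, and put
\[
y_j=N^{-1/2}y_0+e_j\quad(1\leq j\leq N),\qquad
\bar e=N^{-1/2}\sum_{j=1}^Ne_j,\qquad
C=32\lambda_\pen\sum_{j=0}^Ny_j\otimes y_j .
\]
The plane with orthonormal basis $(y_0,\bar e)$ is invariant under $C$. On it, $C$ has the matrix $32\lambda_\pen\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, which does not depend on $N$.

For $\mu>\mu_0:=\lambda_1+2\lambda$, let $z=\zeta(\mu I+C)^{-1}y_0$, where $\zeta>0$ is chosen so that $2\lambda\|z\|^2=\mu-\mu_0$. The vector $z$ lies in this plane and its coordinates do not depend on $N$. They satisfy $\langle z,y_0\rangle>0$ and $\langle z,\bar e\rangle\neq0$. Define
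\[
u_\pm=e_0\pm z,\qquad A_\up=u_+\otimes u_+,\qquad A_\low=u_-\otimes u_- .
\]
The inputs are $0,\pm y_0,\dots,\pm y_N$. Each input $x$ is listed twice, with residuals $f_{A_\up}(x)$ and $-f_{A_\low}(x)$. Thus $n=4N+6$, the residuals are bounded by $R=3(1+\|z\|^2)$, and the pair $A$ is feasible. We show that it is optimal when $\mu$ is close to $\mu_0$.

Since $f_{A_\up}(x)-f_{A_\low}(x)=4\langle z,x\rangle$, the gradient of $\cP$ at $A$ with respect to $A_\up$ is
\[
G=16\lambda_\pen\sum_{j=0}^N\langle z,y_j\rangle\bigl(\phi(y_j)\otimes\phi(y_j)-\phi(-y_j)\otimes\phi(-y_j)\bigr)=e_0\otimes Cz+Cz\otimes e_0 .
\]
The gradient with respect to $A_\low$ is $-G$. Set
\[
\Gamma_0=\mu-\zeta+\langle Cz,z\rangle,\qquad
\Gamma_1=\frac{\zeta}{1+\langle z,y_0\rangle},\qquad
M_\pm=\Gamma_0\,e_0\otimes e_0+\Gamma_1\,\phi(\pm y_0)\otimes\phi(\pm y_0)\mp G .
\]
Then
\[
M_\pm u_\pm=(\Gamma_0+\zeta-\langle Cz,z\rangle)e_0\pm(\zeta y_0-Cz)=\mu u_\pm .
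\]
As $\mu\downarrow\mu_0$, we have $\Gamma_0\to\mu_0$ and $M_\pm-\Gamma_0\,e_0\otimes e_0\to0$, uniformly in $N$. Fix $\mu$, independently of $N$, so that $\Gamma_0>0$ and this difference has operator norm at most $\lambda_1$. By Weyl's inequality, $M_\pm$ has at most one eigenvalue above $\lambda_1$, counted with multiplicity, and this must be $\mu$. Since $\mu-\lambda_1=2\lambda\|u_\pm\|^2$, we get $[M_\pm-\lambda_1I]_+/(2\lambda)=u_\pm\otimes u_\pm$.

Let $B$ be feasible, so that $g_s:=f_{B_s}-f_{A_s}\geq0$ at every input. Add \eqref{eq:shrink} for $M_+$ and $M_-$ to the tangent inequality for the convex function $\cP$. The terms in $G$ cancel, and the width term does not decrease. We obtain
\[
J(B)-J(A)\geq\Gamma_0\bigl(g_\up(0)+g_\low(0)\bigr)+\Gamma_1\bigl(g_\up(y_0)+g_\low(-y_0)\bigr)\geq0 .
\]
Hence $A^\star=A$.

If $Z\subseteq\hX$ and $|Z|\leq n/10\leq N/2$, then at least $N/2$ of the vectors $e_1,\dots,e_N$ are orthogonal to $\phi(Z)$. Each has inner product $N^{-1/2}\langle z,\bar e\rangle$ with $u_+$. By \eqref{eq:growth} and \eqref{eq:potential},
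\[
\Gap(Z)\geq\lambda\|u_+\|^2\|Qu_+\|^2\geq\lambda\langle z,\bar e\rangle^2/2,
\]
which is positive and independent of $N$.
\end{proof}

\subsection{Mat\'ern and Gaussian kernels}
\label{app:kernels}

We absorb the lengthscale by rescaling the cube $\cX$. The Mat\'ern kernel is then $k(x,x')=G(x-x')$, with $\widehat G(\omega)$ proportional to $(1+|\omega|^2)^{-\nu-d/2}$. The constants $c,C>0$ below may change from line to line and do not depend on $m$.

\begin{proof}[Proof of Corollary \ref{cor:rates}]
By Theorems \ref{thm:main} and \ref{thm:lower} and Proposition \ref{prop:certificate}, it suffices to estimate the widths. These estimates are classical, and we recall short proofs. Case (i) is $w_m\leq1$.

For the Mat\'ern kernel, split $\cX$ into cubes of side $h$. In each cube, interpolate by tensor polynomials on a regular grid of $\ell^d$ nodes $z_j$, with $\ell>\nu$ and Lagrange basis $p_j$. The interpolation error for $x\mapsto e^{i\omega\cdot x}$ is at most $C\min(1,h|\omega|)^\ell$. Therefore
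\[
\Bigl\|\phi(x)-\sum_jp_j(x)\phi(z_j)\Bigr\|^2\leq C\int\min(1,h|\omega|)^{2\ell}(1+|\omega|^2)^{-\nu-d/2}\,d\omega\leq Ch^{2\nu},
\]
so $w_m(\cX)\leq Cm^{-\nu/d}$. Conversely, a smooth bump of height $1$ and radius $h$ has norm at most $Ch^{-\nu}$ in $\cH$. A grid of spacing $h$ is thus $ch^{2\nu}$-separated. Taking a grid with between $2m$ and $Cm$ points, Lemma \ref{lem:separated}(a) gives $w_m(\cX)\geq cm^{-\nu/d}$.

For the Gaussian kernel, write $k(x,x')=e^{-|x|^2/2}e^{-|x'|^2/2}\sum_{j\geq0}\langle x,x'\rangle^j/j!$. The terms with $j<\ell$ come from at most $\ell^d$ feature coordinates. On the diagonal, the remaining terms sum to at most $|x|^{2\ell}/\ell!$. Hence $w_{\ell^d}(\cX)^2\leq C^\ell/\ell!$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:free}]
We construct a solution with a singularity at a point which is far from all the centres, and where $f$ is therefore smooth.

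For half-integer $\nu$, $G(x)$ is a polynomial in $|x|$ times $e^{-|x|}$. So, for $x\neq0$,
\begin{equation}
\label{eq:derivatives}
|\partial^\alpha G(x)|\leq C_\alpha\bigl(1+|x|^{-|\alpha|}\bigr)e^{-|x|/2}.
\end{equation}
On a line through the origin, $G$ is the one-dimensional Mat\'ern function, a multiple of the fundamental solution of $(1-\partial^2)^{\nu+1/2}$. It is smooth up to the origin on each side. Its derivatives of order less than $2\nu$ are continuous, and its derivative of order $2\nu$ has a jump $\kappa\neq0$.

\emph{First step: the dataset.}
Let $z_1,\dots,z_N$ be the midpoints of a regular partition of $\cX$ into cubes, with $2E^2m\leq N\leq Cm$. Surround them by disjoint balls contained in $\cX$, of common radius $\rho\leq1$ with $\rho\asymp m^{-1/d}$. Apply Lemma \ref{lem:prescribed} with uniform weights, and let $\mathbf K$ be the kernel matrix of these points. Diagonalizing $\mathbf K$ shows that
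\[
f_A(x)=\sum_{j,l}\mathbf B_{jl}\,G(x-z_j)G(x-z_l),\qquad
\mathbf B=\mathbf F\mathbf K^{-1},\qquad
\mathbf F=\frac{[\beta\mathbf K/N-\lambda_1I]_+}{2\lambda}.
\]
The matrix $\mathbf B$ is symmetric, with operator norm at most $\beta/(2\lambda N)\leq C/N$. The vector $(u(z_j)/\sqrt{N\sigma})_j$ is a unit eigenvector of the PSD matrix $\mathbf F$ with eigenvalue $R$. Hence $\mathbf F_{jj}\geq R\,u(z_j)^2/(N\sigma)$.

The centres of $f$ meet at most $m$ balls. By \eqref{eq:spread}, there is an index $j$ whose ball contains no centre and for which $\mathbf F_{jj}\geq R/(2N)$. Consider the segment $z_j+\xi e_1$, $|\xi|\leq\rho/2$, in the first coordinate direction. By Leibniz's rule, the derivative of order $2\nu$ of $f_A$ along this segment jumps at $\xi=0$ by $2\kappa(\mathbf{BK})_{jj}=2\kappa\mathbf F_{jj}$. This jump has absolute value at least $c/m$. On each side, the derivative of order $\ell$ is bounded by $C_\ell\,m\rho^{-\ell}$, by \eqref{eq:derivatives} and $\sum_{j,l}|\mathbf B_{jl}|\leq CN$.

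\emph{Second step: smoothness of $f$ on the segment.}
Factoring its PSD matrix, write $f=\|U\|^2$ with $U=\sum_lc_l\,G(\cdot-x_l)$, vector coefficients $c_l$ and centres $x_l$. Then $\|U\|\leq m^{a/2}$ on $\R^d$. Fix an integer $q>\nu+d/2$ and a smooth function $\chi$ equal to $0$ on $\{|x|\leq1/4\}$ and to $1$ on $\{|x|\geq1/2\}$.

For an integer $p\geq0$, let $g=\chi(\cdot/\rho)\,\partial_1^pG$. This is a Schwartz function, so $g=G*v$ with $\widehat v=\widehat g/\widehat G$. The function $v$ is a constant times the convolution of $(1-\Delta)^qg$ with an integrable Bessel kernel. By \eqref{eq:derivatives}, $\|v\|_{L^1}\leq C_p\,\rho^{-p-2q}$. Any $x$ on the segment is at distance at least $\rho/2$ from all centres, so
\[
\partial_1^pU(x)=\sum_lc_l\,g(x-x_l)=(U*v)(x),
\qquad
\|\partial_1^pU(x)\|\leq C_p\,m^{a/2}\rho^{-p-2q}.
\]
By Leibniz's rule, $|\partial_1^\ell f|\leq C_\ell\,m^a\rho^{-\ell-4q}$ on the segment.

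\emph{Third step: comparison.}
Let $D(\xi)=(f_A-f)(z_j+\xi e_1)$ and $\epsilon=\sup_\cX|f_A-f|$. Take an integer $\ell>2\nu$ and $0<h\leq\rho/2$. On each side of the origin, $|D^{(\ell)}|\leq H:=C_\ell\,m^{a+1}\rho^{-\ell-4q}$. The one-sided Taylor polynomials of degree $\ell-1$ at $0$ are thus bounded by $\epsilon+Hh^\ell$ on $[0,h]$ and $[-h,0]$, respectively. Equivalence of norms on polynomials gives
\[
|D^{(2\nu)}(0^\pm)|\leq C_\ell\,h^{-2\nu}(\epsilon+Hh^\ell).
\]
These two derivatives differ by at least $c/m$. Hence $\epsilon\geq c_\ell\,h^{2\nu}/m-Hh^\ell$.

Choose $h=\frac\rho2\,m^{-\delta/(2\nu)}$. The first term is of order $m^{-1-2\nu/d-\delta}$. The second is $O(m^{a+1+4q/d-\ell\delta/(2\nu)})$, which is negligible in comparison once $\ell$ is fixed large enough. Since $A^\star_\up=A$, this completes the proof.
\end{proof}

\end{document}
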